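# A Rigidity Approach to 1-Bit Matrix Completion at High Signal-to-Noise Ratio

Claude

*Autonomous unpublished manuscript*

**Abstract.** The standard error bounds for 1-bit matrix completion grow exponentially with the signal-to-noise ratio, and the noiseless problem is regarded as ill-posed. We show that both obstacles largely disappear for matrices of fixed rank $r\ge3$ whose row and column directions are drawn from unknown densities under which no row or column is unanimous. The main result is a rigidity theorem: *every* rank-$r$ matrix with the correct signs outside a fraction $\varepsilon$ of the entries is within $O(\varepsilon)$ of the target, after its rows and columns are rescaled. This holds for $\varepsilon$ nearly as small as the reciprocal of the dimension, and it fails at rank two. As a consequence, with $n$ non-uniformly sampled observations and noise level $\sigma\in[0,1]$, maximum likelihood has mean squared error $\min\{1,d/(\sigma n)\}$, and error $\sqrt{\sigma d/n}+d/n$ modulo rescaling, up to a logarithm. Matching lower bounds are established. For exact signs the rate is attained in polynomial time.

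**Keywords:** 1-bit matrix completion, low-rank matrix, max-norm, maximum likelihood estimate, optimal rate of convergence, projective rigidity.

## 1 Introduction

Binary ratings, votes and survey responses are often modeled as the signs of a noisy low-rank matrix $M^*\in\mathbb R^{d_1\times d_2}$. One observes
$$Y=\operatorname{sgn}(M^*_{ij}+\sigma Z)$$
at $n$ random positions $(i,j)$ and wishes to recover $M^*$. Davenport et al. [5] introduced this problem. Cai and Zhou [3] treated non-uniform sampling by means of the max-norm, and asked whether the theory extends to matrices of exactly low rank.

At a constant noise level the answer is known, and the squared error is of order $d/n$ up to logarithms, where $d=d_1+d_2$ and the rank is fixed [4, 13]. Small noise is much less well understood. For Gaussian $Z$ and entries bounded by $\alpha$, these bounds carry a factor $\exp(c\alpha^2/\sigma^2)$. They become empty just when the responses become predictable. At $\sigma=0$, both [3] and [5] regard recovery as impossible, because a rank-one matrix has the same signs as its sign matrix. Noise has therefore come to be viewed as a necessary dither.

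That example shows only that signs do not see positive rescalings of rows and columns. We prove that, from rank three on and under a mild condition, nothing else is lost. The distance to $M^*$ modulo rescaling is equivalent to the fraction of wrong signs, simultaneously for all rank-$r$ matrices. No bound on the entries, coherence or condition number of the competing matrix is required.

This rigidity theorem determines the whole dependence on $\sigma\le 1$. Up to a logarithmic factor, the optimal rates are
$$\min\Big\{1,\frac{d}{\sigma n}\Big\}\ \text{ for the mean squared error},\qquad \sqrt{\frac{\sigma d}{n}}+\frac dn\ \text{ for the error modulo rescaling}.$$
Thus the exponential factor is replaced by $1/\sigma$. Noise helps only in estimating one length per row and column. The directions are estimated best with no noise at all.

Section 2 collects notation and known tools. Section 3 states the rigidity theorem and the upper and lower bounds, and compares them with earlier work. Section 4 gives an algorithm for exact signs. Section 5 discusses limitations, and Section 6 contains the proofs.

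## 2 Notation and Preliminaries

The rank $r$ is fixed. Let $\mathbb S$ be the unit sphere of $\mathbb R^r$. Densities on $\mathbb S$ are taken with respect to the uniform law. Write $[z]=z/|z|$, with $[0]$ an arbitrary unit vector, and $P_x=I-xx^T$. The letters $c,C$ denote positive constants that do not depend on $d_1,d_2,n$ or $\sigma$.

### 2.1 Discrepancy

Write
$$M^*_{ij}=\langle u_i,v_j\rangle,\qquad x_i=[u_i],\quad y_j=[v_j],\qquad \theta_{ij}=\langle x_i,y_j\rangle .$$
A *configuration* $(f,g)$ consists of unit vectors $f_i$ and $g_j$, one per row and column. An invertible matrix $A$ acts on it by $A\cdot(f,g)=([Af_i],[A^{-T}g_j])$, which preserves the signs of all $\langle f_i,g_j\rangle$. Define
$$\operatorname{err}(f,g)=\frac1{d_1}\sum_i|f_i-x_i|+\frac1{d_2}\sum_j|g_j-y_j|,\qquad \rho(f,g)=\inf_A\operatorname{err}(A\cdot(f,g)),$$
$$\operatorname{Ham}(f,g)=\frac{\#\{(i,j):\langle f_i,g_j\rangle\theta_{ij}\le0\}}{d_1d_2}.$$
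For a factored matrix $\hat M_{ij}=\langle\hat u_i,\hat v_j\rangle$, put $\rho(\hat M)=\rho([\hat u],[\hat v])$. This is the error modulo rescaling. If the factors are nonzero and $|u_i|,|v_j|\le\kappa$, the infimum over positive diagonal $D_1,D_2$ of the mean absolute entry of $D_1\hat MD_2-M^*$ is at most $\kappa^2\rho(\hat M)$.

### 2.2 Averaging on the sphere

Let $r\ge3$, and let $T_t\phi(x)$ be the mean of $\phi$ over $\{y\in\mathbb S:\langle x,y\rangle=t\}$. By the Funk–Hecke and Laplace formulas, $T_t$ multiplies spherical harmonics of degree $\ell$ by
$$\lambda_\ell(t)=\mathbb E\big(t+\mathrm i\sqrt{1-t^2}\,w\big)^\ell,$$
where $w$ is a coordinate of a uniform unit vector in $\mathbb R^{r-1}$. In particular,
$$\lambda_2(0)=-\frac1{r-1},\qquad |\lambda_\ell(0)|<\frac1{r-1}\quad(\ell\ne0,2).\tag{2.1}$$
Let $k_L$ be the kernel of $T_0$ restricted to degrees at most $L$. It is a polynomial bounded by $CL^{r-1}$. The formula for $\lambda_\ell$ gives, in operator norm,
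$$\|T_t-k_L\|\le 2L|t|+\eta_L\quad(|t|\le\tfrac12),\qquad \eta_L=\mathbb E\big(\tfrac14+\tfrac34w^2\big)^{L/2}\to0 .\tag{2.2}$$
We write $\iota$ for the uniform law on orthogonal pairs $(x,y)\in\mathbb S^2$.

### 2.3 Known tools

**(T1)** (Warren; Pollack and Roy [16].) A family of $m$ quadratic polynomials in $k$ real variables takes at most $(Cm)^k$ sign vectors in $\{-,0,+\}^m$.

**(T2)** (Relative Vapnik–Chervonenkis inequality.) Let $P_m$ be the empirical law of $m\le d$ independent draws from $P$. With probability at least $1-d^{-10}$, all sets $Q$ in a class of bounded VC dimension satisfy
$$|P_m(Q)-P(Q)|\le C\big(\sqrt{P(Q)\log d/m}+\log d/m\big).$$

**(T3)** (Rudelson; Oliveira [15].) For $m\le d$ i.i.d. vectors $\xi_i$ of norm at most $v$ in a separable Hilbert space, with probability at least $1-d^{-10}$,
$$\Big\|\frac1m\sum_i\xi_i\otimes\xi_i\Big\|\le2\|\mathbb E\,\xi\otimes\xi\|+\frac{Cv^2\log d}m .$$

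**(T4)** (Forster [7].) If $m\ge r$ and every $r$ of $g_1,\dots,g_m\in\mathbb R^r$ are linearly independent, there is an invertible $B$ with $m^{-1}\sum_j[Bg_j][Bg_j]^T=I/r$.

## 3 Rigidity and the Maximum Likelihood Estimate

### 3.1 Observation model

**Condition G.** The directions $x_i$ and $y_j$ are independent, with bounded lower semicontinuous densities $p$ and $q$ respectively. The open sets $\mathcal U=\{p>0\}$ and $\mathcal V=\{q>0\}$ satisfy:

- (G1) $\mathcal U$ is connected;
- (G2) every point of $\overline{\mathcal U}$ is orthogonal to a point of $\mathcal V$, and every point of $\overline{\mathcal V}$ is orthogonal to a point of $\mathcal U$.

The densities are unknown and need not be smooth or have full support. Condition (G2) says that every possible row and column crosses zero. Some such condition is needed, since a row whose entries stay away from zero can be moved without changing any sign.

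Any two positive continuous densities qualify. So does the spatial voting model in which $u_i\propto(1,z_i)$, the ideal points $z_i$ are uniform in a convex body, and $y_j$ is uniform among the hyperplanes that cut a smaller ball in its interior.

Given $M^*$, the positions $(i_t,j_t)$, $t\le n$, are drawn independently from a law $\Pi=\{\pi_{ij}\}$ with
$$\pi_{ij}\ge\frac1{\mu d_1d_2}.\tag{3.1}$$
The law $\Pi$ is unknown and may depend on $M^*$. The responses $Y_t\in\{\pm1\}$ are conditionally independent, with $\mathbb P(Y_t=1)=F_\sigma(M^*_{i_tj_t})$. Here $F_\sigma(m)=F(m/\sigma)$ for $\sigma>0$, and $F_0(m)=(1+\operatorname{sgn}m)/2$.

**Condition U.** The lengths $|u_i|,|v_j|$ lie in $[\kappa^{-1},\kappa]$, where $\kappa\ge2$, and are otherwise arbitrary. The link $F$ is a continuously differentiable distribution function with $F(0)=1/2$ and $F'(0)>0$.

### 3.2 The rigidity theorem

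**Theorem 3.1.** *Let $r\ge3$ and assume Condition G. There is a constant $C=C(r,p,q)$ such that, with probability at least $1-1/d$, every configuration $(f,g)$ in $\mathbb R^r$ satisfies*
$$\rho(f,g)\le C\Big\{\operatorname{Ham}(f,g)+\frac{\log d}{d_1\wedge d_2}\Big\},\qquad \operatorname{Ham}(f,g)\le C\Big\{\rho(f,g)+\frac{\log d}{d_1\wedge d_2}\Big\}.$$

The first inequality is the substance. It involves neither a link nor an estimator. Any rank-$r$ method that predicts the signs well must have found the true directions.

**Remark 3.1.** The theorem is false for $r=2$. Parametrize rows and columns by uniform angles so that $\theta_{ij}=\sin(\phi_i-\psi_j)$. Apply the map $\phi\mapsto\phi+\frac18\sin4\phi$ to all angles. It is increasing and commutes with the shift by $\pi$, so no sign changes. It fixes four lines without being the identity, so it changes cross-ratios on an open set of quadruples. Since cross-ratios are invariant under every $A$, $\rho$ stays bounded away from zero.

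### 3.3 Upper bounds

Consider the factored form of the max-norm constrained estimate of [3], with $r$ columns:
$$\hat M=\hat U\hat V^T\ \text{ maximizes the likelihood subject to }\ \hat u_i,\hat v_j\in\mathbb R^r,\ \ |\hat u_i|,|\hat v_j|\le\kappa .\tag{3.2}$$
Put $\epsilon_n=d\log d/n$.

**Theorem 3.2.** *Let $r\ge3$ and assume Conditions G and U and (3.1). There is a constant $C=C(r,p,q,\kappa,\mu,F)$ such that, for every $\sigma\in[0,1]$ and $n\le d_1d_2$, with probability at least $1-2/d$,*
$$\frac1{d_1d_2}\|\hat M-M^*\|_F^2\le C\min\Big\{1,\frac{\epsilon_n}\sigma\Big\},\qquad \rho(\hat M)\le C\big(\sqrt{\sigma\epsilon_n}+\epsilon_n\big).$$

Only the behavior of $F$ near zero enters the constant.

### 3.4 Information-theoretic lower bounds

Both rates are optimal up to the logarithm, for every pair of densities and even when the densities are known.

**Theorem 3.3.** *Let $r\ge3$, assume Conditions G and U, and let $\Pi$ be uniform. Suppose that $0<F<1$ and*
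$$\frac{F'(t)^2}{F(t)(1-F(t))}\le\frac{C}{(1+|t|)^4}.\tag{3.3}$$
*There is $c>0$ such that, for $\sigma\in[0,1]$ and $d\le n\le c\,d_1d_2/\log d$,*
$$\inf_{\hat M}\sup\ \frac{\mathbb E\|\hat M-M^*\|_F^2}{d_1d_2}\ge c\min\Big\{1,\frac d{\sigma n}\Big\},\qquad \inf_{(f,g)}\sup\ \mathbb E\,\rho(f,g)\ge c\Big(\sqrt{\frac{\sigma d}n}+\frac dn\Big).$$
*The infima are over all estimators, the suprema are over the lengths, and the expectations include the directions.*

The logistic, probit and Laplace links satisfy (3.3).

### 3.5 Comparison to prior work

The bounds of [3, 5] and the exact-rank bounds of [2, 4, 13] use the worst-case curvature of the likelihood on $[-\alpha,\alpha]$. For the three links above they say nothing once $\sigma\ll1/\log d$. Theorem 3.2 gives consistency in Frobenius norm whenever $\sigma\gg d\log d/n$. This does not contradict the worst-case lower bounds of [3, 5], whose least favorable matrices have no entries near zero.

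Srebro, Alon and Jaakkola [18] bounded the sign prediction error of low-rank matrices by counting sign patterns. Theorem 3.1 converts such bounds into estimates of the factors with no loss in rate. It applies in particular to estimates that minimize classification errors, such as Poole's [17].

When one factor is known, each row is a binary regression. The analogue of Theorem 3.1 is then the stable embedding property of Jacques et al. [11]. The different behavior of direction and length at small noise was studied for Gaussian designs in [10, 12]. With both factors unknown, the difficulty is that points and hyperplanes can deform together, as they do in Remark 3.1.

The closest geometric results are qualitative. They include the fundamental theorem of projective geometry, the rigidity of planar limits of order types [9], and uniqueness in ordinal unfolding [1]. Rates are known for ordinal embedding from distance comparisons, see [1, 6], and for spectral embedding of threshold graphs with a Gaussian latent law [14]. We know of no earlier bound that is linear in the Hamming error, holds for all competitors, and allows an unknown law with restricted support.

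## 4 Computational Algorithm

Program (3.2) is not convex. For exact signs, rigidity leads to an efficient substitute. Fix a small $\eta>0$ and an $\eta$-net $\mathcal N$ of $\mathbb S$. Put $\delta_m=2^{-m}\eta^{1/3}$ and $r_0=\eta^{1/4}$. Step 1 uses the first half of the sample and the other steps use the second half.

1. Let $W_{ij}$ be $2d_1d_2/n$ times the sum of the responses at $(i,j)$. By semidefinite programming, find $W'$ with $\|W'\|_\infty\le\mu$ that minimizes $\sup_{\|Z\|_{\max}\le1}\langle W-W',Z\rangle$. Maximize $\sum_{ij} W'_{ij}\operatorname{sgn}\langle f_i,g_j\rangle$ over $f_i,g_j\in\mathcal N$ to within $\eta d_1d_2$. With bounded weights and a fixed alphabet, this takes randomized polynomial time [8].

2. Branch over all pairs of maps $\mathcal N\to\mathcal N$, applying one to the $f_i$ and one to the $g_j$. Let $f_i^0\in\mathcal N$ make the fewest errors on the observations in row $i$ against the $g_j$. Define $g_j^0$ symmetrically.

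3. For $m=0,\dots,\lceil\log_2n\rceil$, find $f_i,g_j\in\mathbb R^r$ and $s_i\ge|f_i-f_i^m|$ such that
$$|f_i-f_i^0|,\ |g_j-g_j^0|\le r_0,\qquad \frac1{d_1}\sum_is_i\le\delta_m,\qquad \frac1{d_2}\sum_j|g_j-g_j^m|\le\delta_m,$$
and, for every observation $(i,j,Y)$,
$$Y\big(\langle f_i,g_j^m\rangle+\langle f_i^m,g_j\rangle-\langle f_i^m,g_j^m\rangle\big)\ge-3r_0s_i .$$
Set $(f^{m+1},g^{m+1})=([f],[g])$. End the branch if this convex program is infeasible.

4. Return the iterate, over all branches, with the fewest errors on the sample.

Here $\|Z\|_{\max}$ is the minimum of $\max_i|a_i|\max_j|b_j|$ over factorizations $Z_{ij}=\langle a_i,b_j\rangle$.

**Theorem 4.1.** *Let $r\ge3$, $\sigma=0$ and $n\le d_1d_2$. Assume Condition G and $\mu^{-1}\le d_1d_2\pi_{ij}\le\mu$. For every sufficiently small fixed $\eta$, the algorithm runs in polynomial time, and its output has $\rho\le C\epsilon_n$ with probability at least $1-C/d$.*

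## 5 Discussion

The simulations in [3, 5] show the error rising as the noise vanishes. Under Condition G, Theorems 3.2 and 3.3 attribute the unavoidable part of this rise entirely to the row and column lengths. Applications that use only directions, such as ideal point estimation, need no dither.

The results have three limitations. The rank is fixed, and the constants come from compactness and are not explicit. A logarithm separates the upper and lower bounds. Polynomial running time is proved only for $\sigma=0$.

## 6 Proofs

The information lies in the entries near zero. We first show that these entries form a well-mixing graph. We then classify the infinitesimal deformations that preserve them, and deduce local rigidity by the compactness scheme familiar from Korn's inequality. An equality case of a spectral bound makes the result global.

### 6.1 Regular designs

A *design* is a pair of probability spaces, whose elements are called rows $i$ and columns $j$, with measurable maps $x_i,y_j$ into $\mathbb S$. We require that $\theta_{ij}$ is almost never a dyadic rational. A finite sample with uniform weights is almost surely a design. We write $|S|$ for the measure of a set, take all norms $\|\cdot\|_1,\|\cdot\|_2$ with respect to these measures, and put
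$$B_s=\{(i,j):|\theta_{ij}|\le s\}.$$
For an interval $\Lambda\subset[-\frac12,\frac12]$, let $m(\Lambda)\asymp|\Lambda|$ be the probability that two independent uniform unit vectors have inner product in $\Lambda$.

Let $K\ge2$ and $h\ge0$. A design is *$(K,h)$-regular* if the following hold, also with rows and columns exchanged.

- **(R1)** $|\{j:|\theta_{ij}|\le s\}|\le Ks$ for all $i$ and $s\ge h$.
- **(R2)** For all $i$, all $s\in[h,1/K]$ and all unit $w\perp x_i$,
$$|\{j:\ s/2\le|\theta_{ij}|\le s,\ \operatorname{sgn}(\theta_{ij})\langle w,y_j\rangle\ge1/K\}|\ge s/K .$$
- **(R3)** Let $s\le\frac12$ and $L\ge1$, and let $\Lambda\subset[-s,s]$ be a dyadic interval with $h\le|\Lambda|\le L^{-2r}$. The kernel $1_\Lambda(\theta_{ij})/m(\Lambda)-k_L(x_i,y_j)$ has $L_2$ operator norm at most $K(Ls+\eta_L+\sqrt{h/|\Lambda|})$.

By (2.2), a design in which $x$ and $y$ have bounded densities satisfies (R1) and (R3) with $h=0$.

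**Lemma 6.1.** *Under Condition G there are $K,C_0$ such that, for $h=C_0\log d/(d_1\wedge d_2)$, the following holds with probability at least $1-1/d$. The sample is $(K,h)$-regular, and the empirical mass of every cap is within $\sqrt h$ of its true mass. Moreover $x_i$ may be replaced by any unit vector in (R1) and by any point of $\overline{\mathcal U}$ in (R2), and likewise for columns.*

We call such a sample *good*.

*Proof.* We may assume $h<1$. For the population, (R1) follows from boundedness of the densities. By (G2) and compactness, each $x\in\overline{\mathcal U}$ is orthogonal to the center of a cap of radius $c$ on which $q\ge c$. For any unit $w\perp x$, this cap contains a cap of radius $c'$, centered on $x^\perp$, on which $|\langle w,y\rangle|\ge c'$. For small $s$, both slabs $\pm\langle x,y\rangle\in[s/2,s]$ meet the smaller cap in mass at least $c''s$. This gives (R2) for the population. Now (T2) transfers (R1), (R2) and the cap masses to the sample.

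Let $k$ be the kernel in (R3). Its population operator norm is at most $C(Ls+\eta_L)$. We have $\int k(x,y)^2q(y)\le C/|\Lambda|$ for all $x$. By (T2), also $d_1^{-1}\sum_ik(x_i,y)^2\le C/|\Lambda|$ for all $y$. Apply (T3) first to the vectors $k(x_i,\cdot)\in L_2(q)$. Then apply it, conditionally on the rows, to the vectors $(k(x_i,y_j))_i$. The squared operator norm on the sample is at most $C(Ls+\eta_L)^2+Ch/|\Lambda|$. A union bound over $(\Lambda,L)$ finishes the proof. ∎

We record two consequences of regularity.

*A displaced row makes errors.* Let $f$ be a unit vector with $|f-x_i|\ge s\ge4Kh$. Then a set of columns of measure at least $s/(4K^2)$ satisfies
$$\frac s{8K}\le|\theta_{ij}|\le\frac s{4K},\qquad \operatorname{sgn}(\theta_{ij})\langle f,y_j\rangle\le-\frac s{16K}.\tag{6.1}$$
Indeed, write $f=x_i\cos\phi-w\sin\phi$ with $\phi\in[0,\pi]$ and apply (R2) at scale $s/(4K)$. The signed product is at most $|\theta_{ij}|\cos\phi-(\sin\phi)/K$. Either $\cos\phi<-1/2$ or $\sin\phi\ge s/2$, and (6.1) follows in both cases.

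*Small sets expand.* For each $\eta>0$ there is $c_\eta>0$ such that sets $S$ of rows and $T$ of columns satisfy
$$|B_s\cap(S\times T)|\le\eta s(|S|+|T|)\quad\text{whenever } |S|,\ |T|,\ s,\ h/s\le c_\eta .\tag{6.2}$$
To see this, cover $[-s,s]$ by two dyadic intervals. By (R3), the left side is at most
$$Cs\big\{\|k_L\|_\infty|S||T|+(Ls+\eta_L+\sqrt{h/s})\sqrt{|S||T|}\big\}.$$
Choose $L$ and then $c_\eta$.

A sequence of $(K,h)$-regular designs, with $K$ fixed, is *admissible* if the laws of $x$ and $y$ converge weakly to densities $p,q$ satisfying Condition G. Good samples with $h\to0$ form an admissible sequence. We suppress the sequence index.

In the next two lemmas the sequence is admissible, and $\gamma$ is a power of two with $\gamma\to0$ and $h/\gamma\to0$. A function *tends to zero on $B_\gamma$* if, for each $\eta>0$, its modulus exceeds $\eta$ only on a part of $B_\gamma$ of measure $o(\gamma)$. By (R1), a function of $i$ alone, or of $j$ alone, that tends to zero in measure also tends to zero on $B_\gamma$.

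**Lemma 6.2.** *Attach Euclidean marks $\xi_i,\xi'_j$ such that the laws of $(x,\xi)$ and $(y,\xi')$ converge weakly, with limiting conditional laws $P(d\xi\mid x)$ and $Q(d\xi'\mid y)$. Then the image of the measure $\gamma^{-1}1_{B_\gamma}$ under $(x,\xi,y,\xi',\theta/\gamma)$ converges weakly to a positive multiple of*
$$p(x)q(y)\,\iota(dx,dy)\,P(d\xi\mid x)\,Q(d\xi'\mid y)\,1_{[-1,1]}(t)\,dt .\tag{6.3}$$

*Proof.* Tightness follows from (R1). It suffices to test against $\phi(x,\xi)\psi(y,\xi')1_\Lambda(t)$, with $\phi,\psi$ bounded and continuous and $\Lambda$ dyadic. The ratio $m(\gamma\Lambda)/\gamma$ tends to a constant multiple of $|\Lambda|$. By (R3), replacing $1_{\gamma\Lambda}(\theta)/m(\gamma\Lambda)$ by $k_L$ costs $O(\eta_L)+o(1)$. Since $k_L$ is continuous, the resulting integral tends to $\langle p\bar\phi,k_L(q\bar\psi)\rangle$, where bars denote conditional means. As $L\to\infty$ this tends to $\langle p\bar\phi,T_0(q\bar\psi)\rangle=\int\bar\phi\bar\psi\,pq\,d\iota$. ∎

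In (6.3) the variable $t$ is independent of all the others, however the marks were chosen.

### 6.2 Infinitesimal rigidity

**Lemma 6.3.** *Let $a_i,b_j\in\mathbb R^r$ and $\alpha_i,\beta_j\in\mathbb R$ be bounded in $L_1$, with $\langle a_i,x_i\rangle\to0$ and $\langle b_j,y_j\rangle\to0$ in measure. Suppose that*
$$\langle a_i,y_j\rangle+\langle x_i,b_j\rangle+(\alpha_i+\beta_j)\theta_{ij}/\gamma\to0\quad\text{on }B_\gamma .$$
*Then along a subsequence there are a fixed matrix $E$ and a number $\chi$ such that, in measure,*
$$a_i-P_{x_i}Ex_i\to0,\qquad b_j+P_{y_j}E^Ty_j\to0,\qquad\alpha_i\to\chi,\qquad\beta_j\to-\chi .$$

*Proof.* Pass to weak limits, which are integrable and satisfy $a\perp x$ and $b\perp y$. Since $t$ is independent under (6.3), almost surely
$$\langle a,y\rangle+\langle x,b\rangle=0,\qquad\alpha+\beta=0 .\tag{6.4}$$
Given $(x,y)$, the two summands in each equation are independent, hence constant. By (G2), $y$ ranges over almost all of a nonempty relatively open subset of $\mathbb S\cap x^\perp$, which spans $x^\perp$. So $a$ and $\alpha$ are functions of $x$, locally integrable on $\mathcal U$. Likewise $b$ and $\beta$ are functions of $y$.

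Fix $x_0\in\mathcal U$ and an orthogonal $y_0\in\mathcal V$. Choose coordinates with $x_0=(1,0)$ and $y_0=(0,\nu_0)$. Nearby orthogonal pairs are
$$x=[(1,z)],\qquad y=[(-\langle\nu,z\rangle,\nu)],$$
with $z\in\mathbb R^{r-1}$ small and $\nu$ a unit vector near $\nu_0$. In this chart $\iota$ is equivalent to $dz\,d\nu$. Extend $a,b$ homogeneously of degree one, and write $a(1,z)\equiv(0,\xi(z))$ modulo $(1,z)$.

By (6.4), for almost every such $\nu$, the function $\langle\xi,\nu\rangle$ is affine on almost every hyperplane orthogonal to $\nu$. Hence, in the sense of distributions,
$$\partial_v^2\langle\xi,\nu\rangle=0\quad\text{for all }v\perp\nu .$$
Take $v=\Omega\nu$ with $\Omega$ antisymmetric. The identity is then homogeneous and polynomial in $\nu$, so it holds for all $\nu$.

After mollifying $\xi$, this says that $\partial_v^2\xi$ is parallel to $v$ for every $v$. Thus $v_k\partial_v^2\xi_l=v_l\partial_v^2\xi_k$. Since $r-1\ge2$, divisibility of polynomials in $v$ gives $\partial_v^2\xi=2\langle w(z),v\rangle v$ for some vector $w(z)$. For $k\ne l$ this means
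$$\partial_k^2\xi_l=0,\qquad\partial_k\partial_l\xi_l=w_k,\qquad\partial_l^2\xi_l=2w_l .$$
Therefore $\partial_kw_k=0$ and $\partial_lw_k=2\partial_kw_l=4\partial_lw_k$. So $w$ is constant, and
$$\xi(z)=\xi_0+Bz+\langle w,z\rangle z .$$
These fields form a finite-dimensional space, so the mollification can be removed. They correspond to $a(x)=P_xEx$ with $E=\left(\begin{smallmatrix}0&-w^T\\ \xi_0&B\end{smallmatrix}\right)$.

By analyticity and (G1), one $E$ works on all of $\mathcal U$. Then (6.4) and (G2) give $b(y)=-P_yE^Ty$. In the same chart $\partial_v\alpha=0$ for all $v\perp\nu$, and these $v$ span $\mathbb R^{r-1}$ as $\nu$ varies. So $\alpha$ is a constant $\chi$, and $\beta=-\chi$. Finally, weak convergence to a law on the graph of a continuous function gives convergence in measure. ∎

### 6.3 Local rigidity

For use in Section 4 we allow slacks $\tau_i,\tau'_j\ge0$. Given a configuration, put
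$$\mathcal D=\{(i,j):\operatorname{sgn}(\theta_{ij})\langle f_i,g_j\rangle<-\tau_i-\tau'_j\},\qquad\Delta=|\mathcal D|+\|\tau\|_1+\|\tau'\|_1 .$$

**Lemma 6.4.** *Along an admissible sequence, suppose that $\operatorname{err}(f,g)\le\delta\to0$ and $h+\Delta=o(\delta)$. Then along a subsequence there is a fixed $E$ with $\operatorname{err}((I-\delta E)\cdot(f,g))=o(\delta)$.*

*Proof.* Put $a=(f-x)/\delta$ and $b=(g-y)/\delta$. We first show that these are uniformly integrable. With $c=1/(50K)$ and $s'=s/(4K)$, let
$$S=\{|f-x|>s,\ \tau\le cs\},\qquad T=\{|g-y|>cs\}\cup\{\tau'>cs\}.$$
If $i\in S$ and $j\notin T$ satisfy (6.1), then $(i,j)\in\mathcal D$. Therefore
$$\frac{s'}K|S|\le|\mathcal D\cap\{s'/2\le|\theta|\le s'\}|+|B_{s'}\cap(S\times T)| .$$
Fix $\eta>0$. For a large $R=R(\eta)$, the last term is eventually at most $\eta s'(|S|+|T|)$ for all $s\in[R\delta,2]$. When $s'\le c_\eta$, this follows from (6.2) and Markov's inequality. When $s'>c_\eta$, it follows from the trivial bound $|S||T|$, because $|S|=O(\delta)$. Divide by $s'$ and integrate in $s$ to obtain
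$$\int_{R\delta}^2|\{|f-x|>s\}|\,ds\le C\Delta+C\eta\delta ,$$
with $C$ independent of $\eta$. So $a$ is uniformly integrable, and by symmetry so is $b$.

Choose a power of two $\gamma$ with $h+\Delta=o(\gamma)$ and $\gamma=o(\delta)$. Put $H=\langle a,y\rangle+\langle x,b\rangle$, so that
$$\langle f,g\rangle/\delta=\theta/\delta+H+\delta\langle a,b\rangle .$$
It follows that the negative part of $\operatorname{sgn}(\theta)H$ tends to zero on $B_\gamma$. Any limit (6.3) therefore has $tH\ge0$ almost surely. As $t$ is symmetric and independent of $H$, we get $H=0$.

Also $\langle a,x\rangle=-\delta|a|^2/2\to0$ in measure, and similarly for $b$. So Lemma 6.3 applies with $\alpha=\beta=0$. By uniform integrability its conclusion holds in $L_1$. For $A=I-\delta E$ we have
$$[Af]=f-\delta P_fEf+O(\delta^2),\qquad[A^{-T}g]=g+\delta P_gE^Tg+O(\delta^2),$$
and the lemma follows. ∎

Arguing by contradiction, with $c=1/k$ and $C=k$, we obtain the following.

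**Contraction property.** *For each $\lambda>0$ there are $c,C$ such that, on every good sample, if $\operatorname{err}(f,g)\le\delta\le c$ and $h+\Delta\le c\delta$, then some invertible $A$ with $\|A-I\|\le C\delta$ has $\operatorname{err}(A\cdot(f,g))\le\lambda\delta$.*

### 6.4 Proof of Theorem 3.1

The next lemma combines Forster's normalization with the equality case of Hoffman's eigenvalue bound for the orthogonality graph.

**Lemma 6.5.** *Let $(x,f)$ and $(y,g)$ be independent pairs of random unit vectors, with $x$ and $y$ uniform. Suppose that $\mathbb Egg^T=I/r$ and $\langle x,y\rangle\langle f,g\rangle\ge0$ almost surely. Then $f=Ox$ and $g=Oy$ for an orthogonal matrix $O$.*

*Proof.* Apply Lemma 6.2 to this fixed design, with marks $f$ and $g$. Under (6.3) we have $t\langle f,g\rangle\ge0$, hence $\langle f,g\rangle=0$. Put
$$\Phi(x)=\mathbb E[ff^T\mid x]-I/r,\qquad\Psi(y)=\mathbb E[gg^T\mid y]-I/r .$$
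Integrating $\langle f,g\rangle^2=0$ gives $\langle\Phi,T_0\Psi\rangle=-1/r$. Jensen's inequality gives $\|\Phi\|_2^2,\|\Psi\|_2^2\le1-1/r$. Since $\Psi$ has mean zero, (2.1) yields
$$\frac1r=|\langle\Phi,T_0\Psi\rangle|\le\frac{\|\Phi\|_2\|\Psi\|_2}{r-1}\le\frac1r .$$
Equality holds throughout. So $\Psi$ is a harmonic of degree two, $\Phi=\Psi$, and $ff^T$ and $gg^T$ are determined by $x$ and $y$. That is, $ff^T=Q(x)$ and $gg^T=Q(y)$ for one matrix $Q$ of quadratic forms.

For fixed $x$, the quadratic form $y\mapsto\operatorname{tr}Q(x)Q(y)$ is nonnegative, vanishes on $x^\perp$, and equals one at $x$. It must be $\langle x,y\rangle^2$. The sign condition now gives $\langle f,g\rangle=\langle x,y\rangle$ almost surely. Multiplying by $g$ and integrating over $(y,g)$ gives $f=Ox$ with $O=r\,\mathbb Egy^T$. This matrix preserves norms, so it is orthogonal, and $g=Oy$ follows. ∎

We now claim that, along any sequence of good samples,
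$$h\to0\ \text{ and }\ \operatorname{Ham}(f,g)\to0\quad\Longrightarrow\quad\rho(f,g)\to0 .\tag{6.5}$$
It suffices to prove this along a subsequence.

*Step 1: magnifying an orthogonal pair.* By (G2), choose coordinates in which $e_1\in\mathcal U$ and $e_r\in\mathcal V$. For small $\zeta>0$, let $p_\zeta$ and $q_\zeta$ be the uniform laws on
$$\{x:|x^{(1)}|>\zeta^2,\ |x^{(r)}|<1-\zeta\},\qquad\{y:|y^{(r)}|>\zeta^2,\ |y^{(1)}|<1-\zeta\}.$$
Designs with these laws are $(K,0)$-regular with $K$ independent of $\zeta$. Only (R2) needs checking. For $x$ in the first set we have $|P_xe_r|\ge\sqrt\zeta$. So the excluded $y$ occupy a fraction of each slice $\{\langle x,y\rangle=t\}$, $|t|\le\frac12$, that tends to zero uniformly as $\zeta\to0$. The same holds with rows and columns exchanged.

The laws $p_\zeta,q_\zeta$ tend to the uniform law. By Lemma 6.4, the contraction property therefore holds for these designs too, with $h=0$ and constants independent of small $\zeta$.

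Let $D=\operatorname{diag}(R,1,\dots,1,R^{-1})$. For $R=R(\zeta)$ large, $x\mapsto[Dx]$ sends the support of $p_\zeta$ close to $\pm e_1$, and $y\mapsto[D^{-1}y]$ sends the support of $q_\zeta$ close to $\pm e_r$. Near $e_1$ and $e_r$, the densities $p$ and $q$ are bounded below. Changing the signs of $x_i$ and $f_i$ together affects nothing, and the same is true for columns.

We can thus select a fixed positive fraction of the rows and of the columns, and choose their signs, so that the empirical laws of $[D^{-1}x_i]$ and $[Dy_j]$ converge to $p_\zeta$ and $q_\zeta$. To do so, select the appropriate proportion in each cell of a slowly refining partition. This change of coordinates preserves $\operatorname{sgn}\theta_{ij}$.

*Step 2: the selected part is rigid.* Perturb the selected $g_j$ into general position without changing any nonzero sign $\operatorname{sgn}\langle f_i,g_j\rangle$. Use (T4) to make their second moment $I/r$, transforming the $f_i$ accordingly. Take a weak limit along a subsequence. This gives a design with laws $p_\zeta,q_\zeta$, and a configuration on it, such that
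$$\mathbb Egg^T=I/r,\qquad\langle x,y\rangle\langle f,g\rangle\ge0\ \text{ almost surely}.$$
As $\zeta\to0$, any further weak limit satisfies Lemma 6.5. Hence we can fix a small $\zeta$ for which, after an orthogonal map, the error is small enough for the contraction property. Iterate that property with $\lambda=\frac12$ and $h=\Delta=0$. The product of the matrices obtained converges to an invertible matrix that makes the error zero.

Undoing $D$, we obtain invertible matrices $A$ along the subsequence such that $[A^{-T}g_j]-y_j\to0$ in measure on the selected, perturbed columns. The limiting law of these $y_j$ has positive density on a nonempty open subset of $\mathcal V\cup-\mathcal V$.

*Step 3: propagation.* Apply these matrices to the original configuration and take weak limits $(x,f)$ and $(y,g)$ over all rows and all columns. Suppose that $\langle f,y\rangle\langle x,y\rangle\ge0$ for all $y$ in an open set that meets $x^\perp$. Then $\langle f,\cdot\rangle$ vanishes on $x^\perp$, and so $f=x$.

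Consequently $f=x$ almost surely on the open set of $x\in\mathcal U$ that are orthogonal to a point of the open set from Step 2. Then $g=y$ on the open set of $y\in\mathcal V$ orthogonal to one of these $x$, and so on.

It remains to see that the orthogonality graph between $\mathcal U$ and $\mathcal V$ is connected. Given $x\in\mathcal U$, choose $y\in\mathcal V\cap x^\perp$. Since $r\ge3$, there is $x''\in\mathcal U\cap y^\perp$ not parallel to $x$. Every $x'$ near $x$ shares with $x''$ an orthogonal vector near $y$. So the components of the graph meet $\mathcal U$ in open sets, and (G1) and (G2) give connectedness. Thus $f=x$ and $g=y$ almost surely, which proves (6.5).

*Conclusion.* By (6.5), if $\operatorname{Ham}+h$ is below a small constant, some $A$ brings the error within the range of the contraction property. With zero slacks we have $\Delta\le\operatorname{Ham}$. We may therefore halve the error repeatedly until it is at most $C(\operatorname{Ham}+h)$. If $\operatorname{Ham}+h$ is not small, the bound follows from $\rho\le4$.

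For the reverse inequality, a wrong sign forces $|\theta_{ij}|\le2|f_i-x_i|$ or $|\theta_{ij}|\le2|g_j-y_j|$. By (R1), $\operatorname{Ham}\le2K(\operatorname{err}+h)$. Take the infimum over $A$. ∎

### 6.5 Proof of Theorem 3.2

We need a version of rigidity that includes the lengths. Given vectors $\tilde u_i,\tilde v_j\in\mathbb R^r$ and a scale $\gamma\le1$, write
$$\tilde u_i=(1+\alpha_i)x_i+\gamma a_i,\qquad\tilde v_j=(1+\beta_j)y_j+\gamma b_j,\qquad a_i\perp x_i,\quad b_j\perp y_j .$$
Set $e_i=1\wedge(|\alpha_i|+|a_i|)$ and $e'_j=1\wedge(|\beta_j|+|b_j|)$. With $t=\theta/\gamma$, put
$$G:=\frac{\langle\tilde u,\tilde v\rangle-\theta}\gamma=(\alpha+\beta+\alpha\beta)t+(1+\beta)\langle a,y\rangle+(1+\alpha)\langle x,b\rangle+\gamma\langle a,b\rangle,\tag{6.6}$$
$$\mathcal E=\frac1\gamma\int_{B_\gamma}(1\wedge G^2)+\frac1\gamma\big|\{\langle\tilde u,\tilde v\rangle\theta\le0\}\setminus B_\gamma\big| .$$
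Let $\zeta^2$ be the infimum of $\|e\|_2^2+\|e'\|_2^2$ over the equivalent factorizations $(A\tilde u,A^{-T}\tilde v)$.

**Lemma 6.6.** *There are $c,C$ such that $\zeta^2\le C\mathcal E$ on every good sample, for every power of two $\gamma\in[h/c,c]$.*

*Proof.* Otherwise there is a sequence with $\gamma\to0$, $h/\gamma\to0$, $\zeta>0$ and $\mathcal E=o(\zeta^2)$. In particular $\mathcal E\to0$.

*Step 1: $\zeta\to0$.* A wrong sign in $B_\gamma$ requires $|G|\ge|t|$. By (R1), wrong signs therefore have total measure $o(\gamma)$. Theorem 3.1 provides a factorization with $\operatorname{err}([\tilde u],[\tilde v])=o(\gamma)$. Then both $\langle[\tilde u],[\tilde v]\rangle/\theta$ and $\langle\tilde u,\tilde v\rangle/\theta$ tend to one on $B_\gamma$. Hence $|\tilde u_i||\tilde v_j|\to1$ there.

Rescale so that the median of $|\tilde u_i|$ is one. Apply Lemma 6.3 with zero vector marks and the scalar marks $\arctan\log|\tilde u_i|$ and $\arctan\log|\tilde v_j|$. It shows that $|\tilde u_i|\to1$ and $|\tilde v_j|\to1$ in measure. So $\zeta\to0$ along a subsequence. From now on use a factorization with $\|e\|_2^2+\|e'\|_2^2\le2\zeta^2$.

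*Step 2: uniform integrability.* Suppose that $e_i>s$, and put $m=|\alpha_i|+|a_i|$. By (R2), a set of columns in $B_\gamma$ of measure at least $\gamma/K$ has $|\alpha_it+\langle a_i,y_j\rangle|\ge m/K$. The other terms of (6.6) total at most $(1+m)(|\beta_j|+|b_j|)$ in modulus. If $e'_j\le s/(4K)$, this is at most $m/(2K)$, and then $|G|\ge s/(2K)$.

Fix $\eta>0$. By (6.2) and Chebyshev's inequality, for $R=R(\eta)$ large and $R\zeta\le s<1$, eventually
$$|\{e>s\}|\le\frac K\gamma\Big|B_\gamma\cap\Big\{|G|\ge\frac s{2K}\Big\}\Big|+K\eta\Big(|\{e>s\}|+\Big|\Big\{e'>\frac s{4K}\Big\}\Big|\Big).$$
Integration against $s\,ds$ gives $\int(e^2-R^2\zeta^2)_+\le C\mathcal E+C\eta\zeta^2$. So $e^2/\zeta^2$ is uniformly integrable, and so is $e'^2/\zeta^2$.

*Step 3: a better factorization.* Divide $(\alpha,a,\beta,b)$ by $\zeta$, replacing these marks by zero on the sets $\{e=1\}$ and $\{e'=1\}$, whose measures tend to zero. Both $G/\zeta$ and the quadratic terms of (6.6), divided by $\zeta$, tend to zero on $B_\gamma$. So Lemma 6.3 applies and gives $E$ and $\chi$.

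The matrix $A=(1-\chi\zeta)I-\gamma\zeta E$ changes $(\alpha,a)$ into
$$(\alpha-\chi\zeta,\ a-\zeta P_xEx)+O\big(\zeta(\gamma+|\alpha|+|a|)\big).$$
Similarly, $A^{-T}$ changes $(\beta,b)$ into $(\beta+\chi\zeta,\ b+\zeta P_yE^Ty)$ with the analogous remainder. The new $e$ is at most $2e+C\zeta$ and is $o(\zeta)$ in measure, and the same holds for $e'$. By Step 2, both are $o(\zeta)$ in $L_2$. This contradicts the definition of $\zeta$. ∎

We next bound the Hellinger error by the usual bracketing argument. Let $H^2(N)$ be the squared Hellinger distance between the laws of one observation under $N$ and under $M^*$. Partition the matrices of rank at most $r$ according to the array $(\lfloor n^2F_\sigma(N_{ij})\rfloor)_{ij}$. Since $F_\sigma$ is monotone, (T1) shows that there are at most $e^{Cd\log d}$ cells.

Within the cell of $N$, every response probability exceeds its value under $N$ by at most $n^{-2}$. Apply Markov's inequality to the square root of the resulting bound on the likelihood ratio. The probability that some member of the cell is at least as likely as $M^*$ is at most $(1-H^2(N)/2+2/n)^n$. A union bound gives $H^2(\hat M)\le C\epsilon_n$ with probability at least $1-1/d$. By (3.1),
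$$\frac1{d_1d_2}\sum_{i,j}\big(F_\sigma(\hat M_{ij})-F_\sigma(M^*_{ij})\big)^2\le C\epsilon_n .\tag{6.7}$$
Assume also that the sample is good. Note that $h\le C_0\epsilon_n$, because $n\le d_1d_2$. Let $C_1\ge C_0$ be a large constant.

*The case $\sigma\le C_1\epsilon_n$.* Each wrong sign outside $B_{C_1\epsilon_n}$ contributes at least a constant to the sum in (6.7). By (R1), $\operatorname{Ham}\le C\epsilon_n$, and Theorem 3.1 bounds $\rho$. The Frobenius bound is trivial, since all entries are bounded by $\kappa^2$.

*The case $\sigma>C_1\epsilon_n$.* Take a power of two $\gamma\in(c\sigma/2,c\sigma]$ with $c$ small. Put $\tilde u_i=\hat u_i/|u_i|$ and $\tilde v_j=\hat v_j/|v_j|$. Condition U gives
$$|F(m')-F(m)|\ge c'(1\wedge|m'-m|)\quad\text{for small }|m|\text{ and all }m'.$$
This handles the entries in $B_\gamma$. Outside $B_\gamma$, each wrong sign again contributes a constant. So (6.7) implies $\mathcal E\le C\epsilon_n/\sigma$.

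By Lemma 6.6, some factorization has $\|e\|_2^2+\|e'\|_2^2\le C\epsilon_n/\sigma$. Since $|\hat M_{ij}-M^*_{ij}|\le C(e_i+e'_j)$, the Frobenius bound follows. By (6.6), a wrong sign in $B_\gamma$ forces $|\theta_{ij}|\le8\gamma(e_i+e'_j)$. Hence (R1) gives
$$\operatorname{Ham}\le C\gamma(\|e\|_1+\|e'\|_1)+Ch+\gamma\mathcal E\le C(\sqrt{\sigma\epsilon_n}+\epsilon_n).$$
Theorem 3.1 completes the proof. ∎

### 6.6 Proof of Theorem 3.3

The argument is symmetric in rows and columns, so assume $d_1\ge d_2$. Take $|v_j|=1$ and reveal all columns to the estimator. Restrict to the event of Lemma 6.1 that they satisfy (R1) and (R2) for every point of $\overline{\mathcal U}$. We bound the risk in one row, with the other rows also revealed.

Let $\psi=\arcsin\sqrt F$. The Hellinger distance between Bernoulli laws with parameters $F(a)$ and $F(b)$ is at most $|\psi(a)-\psi(b)|$. By (3.3), $|\psi'(t)|\le C(1+|t|)^{-2}$.

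*Lengths.* Let $|u_i|$ be $1$ or $1+s$ with equal probability, where $s^2=c\min\{1,d/(\sigma n)\}$. At entry $(i,j)$ the Hellinger distance is at most $Cs(1+|\theta_{ij}|/\sigma)^{-1}$, and it is zero when $\sigma=0$. By (R1), the squared distance between the two laws of the whole sample is at most $C(n/d_1)s^2(\sigma\vee h)$. This is small, because $h\le d/n$. By (R2), the two rows differ by at least $cs^2$ in mean square. Le Cam's two-point bound, averaged over rows, gives the first assertion.

*Directions.* Take unit lengths and $s=c(\sqrt{\sigma d/n}+d/n)$. The upper bound on $n$ makes $s/h$ as large as we need. Choose a small fixed cap, and a rotation $O$ through the angle $s$, such that on this cap $p(x),p(Ox)\ge c$ and $s/2\le|Ox-x|\le s$. We compare $x_i=x$ with $x_i=Ox$.

Put $m=s\vee\sigma$. At entry $(i,j)$ the Hellinger distance is at most $C(s/m)(1+|\theta_{ij}|/m)^{-2}$. By (R1), the squared distance for the whole sample is at most $C(n/d_1)s^2/m$, which is small. By (6.1), the two sign vectors differ on a fraction at least $cs$ of the columns.

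Apply Le Cam's bound, integrate over the cap, and average over rows. This gives $\mathbb E\operatorname{Ham}\ge cs$ for every estimator. The second inequality of Theorem 3.1 now yields $\mathbb E\rho\ge c's$. ∎

### 6.7 Proof of Theorem 4.1

There are a constant number of branches, each with $O(\log n)$ convex programs. Solving them to additive accuracy $1/n$ changes only the constants below. We work on a good sample. We may assume that $\epsilon_n$ is small in terms of $\eta$, since $\rho\le4$.

*Step 1.* By Grothendieck's inequality, the unit max-norm ball lies in twice the convex hull of the rank-one sign matrices. Hoeffding's inequality and a union bound over these matrices give, with probability at least $1-e^{-d}$,
$$\sup_{\|Z\|_{\max}\le1}\langle W-\mathbb EW,Z\rangle\le Cd_1d_2\sqrt{d/n}.$$
Since $\mathbb EW_{ij}=d_1d_2\pi_{ij}\operatorname{sgn}\theta_{ij}$ is feasible, the same bound holds for $W'-\mathbb EW$. Each candidate sign matrix has at most $|\mathcal N|$ distinct rows, so its max-norm is at most $|\mathcal N|^{1/2}$. The true directions, rounded to $\mathcal N$, have $\operatorname{Ham}\le C\eta$. Hence so does the output of Step 1.

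*Step 2.* Theorem 3.1 provides a matrix $A$ that makes the error at most $C\eta$. Rounding its action to $\mathcal N$ shows that one branch has $\operatorname{err}\le C\eta$. We follow that branch.

By (R1) and Markov's inequality, for every $z\in\mathbb S$ the signs of $\langle z,g_j\rangle$ and $\langle z,y_j\rangle$ differ on at most a fraction $C\sqrt\eta$ of the columns. With probability at least $1-C/d$, every row receives at least $c\log d/\epsilon_n$ fresh observations, and all its empirical error rates over $\mathcal N$ are accurate to within $\sqrt\eta$. So $f_i^0$ misclassifies at most a fraction $C\sqrt\eta$ of the true columns. By (6.1), $|f_i^0-x_i|\le C\sqrt\eta$ for all $i$. The same holds for columns.

*Step 3.* By (T1), there are at most $e^{Cd\log d}$ possible sets $\mathcal D$ and sets of wrong signs. Bernstein's inequality shows that, with probability at least $1-1/d$, each such set $Q$ and its empirical frequency $\hat\pi(Q)$ satisfy
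$$|Q|\le C(\hat\pi(Q)+\epsilon_n),\qquad\hat\pi(Q)\le C(|Q|+\epsilon_n).\tag{6.8}$$
We claim that, as long as $\delta_m\ge C\epsilon_n$, there is a matrix $A_m$ with $\|A_m-I\|\le C(\delta_0-\delta_m)$ such that $x^m=[A_m^{-1}x]$ and $y^m=[A_m^Ty]$ satisfy
$$\|f^m-x^m\|_1+\|g^m-y^m\|_1\le\delta_m .$$
For $m=0$ take $A_0=I$. For small $\eta$, the actions of all these matrices and their inverses on $\mathbb S$ are 2-Lipschitz.

Assume the claim for $m$. The linear expression in the program equals
$$\langle f_i,g_j\rangle-\langle f_i-f_i^m,g_j-g_j^m\rangle,$$
and the last term is at most $3r_0s_i$ in modulus. Since $C\sqrt\eta+C\delta_0\le r_0$, the point $(x^m,y^m)$ with $s_i=|x_i^m-f_i^m|$ is feasible.

Any feasible point gives $Y\langle f_i^{m+1},g_j^{m+1}\rangle\ge-12r_0s_i$ on all observations. By (6.8), the configuration $A_m\cdot(f^{m+1},g^{m+1})$, with slacks $\tau_i=Cr_0s_i$ and $\tau'_j=0$, has
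$$\Delta\le C(\epsilon_n+r_0\delta_m),\qquad\operatorname{err}\le10\delta_m .$$
The contraction property with $\lambda=1/40$ proves the claim for $m+1$.

*Step 4.* Some iterate therefore has $\rho\le C\epsilon_n$, and hence $\operatorname{Ham}\le C\epsilon_n$. By (6.8), the returned iterate also has $\operatorname{Ham}\le C\epsilon_n$. Theorem 3.1 completes the proof. ∎
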